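\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\Expect}{\mathop{\bf E{}}\nolimits}
\newcommand{\Tr}{\mathop{\bf Tr}\nolimits}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\ints}{\mathbf{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The worst-case size of semidefinite programs for the static basket arbitrage problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small a semidefinite program can be if it computes static arbitrage bounds on a basket option from the prices of $m$ other options on $n$ assets. The program may depend arbitrarily on the weights and strikes, and depends affinely on the prices. For $2\le n=m^{o(1)}$, we construct markets of long-only baskets in which every exact program has size at least $m^{(1-o(1))n}$, even if it only has to be correct on arbitrage-free quotes. For assets in the unit cube, this matches the linear program that lists all the vertices of the arrangement of strike hyperplanes. For such assets, long-only baskets and evenly spaced strikes at most $\sqrt\epsilon$ apart, we also show that the worst-case size needed to test for arbitrage up to a mean price error $\epsilon$ is $\epsilon^{-(1/2+o(1))n}$, provided $n=\epsilon^{-o(1)}$. No complexity assumption is used.

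\textbf{Keywords}: Semidefinite Programming, Static Arbitrage, Extended Formulations, Basket Options.
\end{abstract}

\section{Introduction}

Let $x\in\Omega$ be the vector of prices at maturity of $n$ assets, where $\Omega$ is either $[0,1]^n$ or $\reals^n_+$. A market quotes the forwards $e_i(x)=x_i$, $i=1,\ldots,n$, and the basket straddles $e_{n+j}(x)=|w_j^Tx-K_j|$, $j=1,\ldots,m$. The static arbitrage bounds on a target straddle $e_0(x)=|w_0^Tx-K_0|$ are the optimal values of
\begin{equation}\label{eq:problem}
\begin{array}{ll}
\mbox{maximize/minimize} & \Expect_\nu[e_0(x)]\\
\mbox{subject to} & \Expect_\nu[e_i(x)]=p_i,\quad i=1,\ldots,n+m,
\end{array}
\end{equation}
over probability measures $\nu$ on $\Omega$. By put-call parity, calls would give an equivalent problem.

D'Aspremont \cite{dA03} treats (\ref{eq:problem}) as a moment problem on the semigroup generated by the payoffs, and derives a hierarchy of semidefinite relaxations. On the cube there is also a brute force solution. The payoffs are affine on each cell cut out by the hyperplanes $w_j^Tx=K_j$, so $\nu$ can be supported on the vertices of these cells. This gives a linear program with about $m^n$ variables. The semidefinite approach leaves much freedom: one can enlarge the semigroup, add valid inequalities, or replace the monomials by test functions tailored to the market. We ask how much all this freedom can save over brute force.

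In the worst case, it saves nothing in the exponent. We consider all semidefinite programs in which the prices enter affinely, as they do in \cite{dA03}. Theorem~\ref{th:exact} gives, for $2\le n=m^{o(1)}$, a market in which any such program that solves (\ref{eq:problem}) for all arbitrage-free quotes has size at least $m^{(1-o(1))n}$. For a fixed number $n\geq 2$ of assets, this is $m^{n-o(1)}$ against the $O(m^n)$ of brute force. Theorem~\ref{th:approx} treats approximate arbitrage tests on the cube, for long-only baskets with evenly spaced strikes at most $\sqrt\epsilon$ apart. A grid of mesh about $\sqrt\epsilon$ gives a mean price error $\epsilon$, and we show that the resulting exponent $n/2$ is optimal in the worst case when $n=\epsilon^{-o(1)}$. These are bounds on the size of formulations. They do not bound the running time of other algorithms, such as the cutting plane methods of \cite{NPX20}.

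The main idea is that a few baskets can read an error-correcting encoding of the whole scenario. We encode an integer scenario $x$ by the residues of several linear forms modulo small primes, so that any half of the residues determines $x$. A quadratic expression in functions of these residues is a trigonometric polynomial with few frequencies, and each frequency is replicated by options on one basket. Proving that such a portfolio is nonnegative by sums of squares can require looking at half of the residues at once, hence at the entire scenario.

Bertsimas and Popescu \cite{BP02} proved NP-hardness of multivariate option bounds when the number of assets is part of the input. Conditional running time bounds parameterized by the dimension are proved in \cite{FGHS25} for the related problem of deciding the sign of a shallow ReLU network. Exact linear programs for (\ref{eq:problem}) appear in \cite{BB06} and \cite{PVZ10}, a small linear relaxation in \cite{dAEG06}, and further semidefinite hierarchies in \cite{HKK21}.

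Unconditional size bounds rest on the factorization theorems of \cite{Yan91}, \cite{FMP15} and \cite{GPT13}. Lee, Raghavendra and Steurer \cite{LRS15} gave the first superpolynomial semidefinite bounds for explicit polytopes, and we adapt their method. Their bounds for constraint satisfaction problems were recently made much stronger in \cite{KL26} and \cite{Ind26}. Bounds for the cut polytope apply to (\ref{eq:problem}) through the spreads $|x_i-x_j|$, but this route cannot give more than $2^n$, whatever the number of options. Low-dimensional polytopes whose smallest \emph{linear} formulation is nearly as large as their vertex set are constructed in \cite{KSZ20}. We know of no earlier work that determines the exponent for semidefinite formulations of (\ref{eq:problem}).

Section two defines the programs under study and constructs periodic payoffs that are hard for all of them. Section three replicates these payoffs with basket options, and derives the bounds for exact prices, approximate tests and hedging portfolios.

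\section{Semidefinite arbitrage constraints}

\subsection{Market structure}

A \emph{market} is a choice of the weights and strikes in (\ref{eq:problem}). It is \emph{long-only} if every weight vector is nonnegative with sum one. We write $\mathcal P\subset\reals^{n+m}$ for the set of quotes $p$ for which (\ref{eq:problem}) is feasible, and we call these quotes \emph{arbitrage-free}.

\begin{definition}
A set $S$ has a \emph{program of size} $r\geq1$ if
\[
S=\{p:\ \mathcal L(p,y)=0\mbox{ and }\mathcal M(p,y)\succeq0\mbox{ for some }y\},
\]
where $\mathcal L$ and $\mathcal M$ are affine and $\mathcal M$ takes values in the real symmetric matrices of order~$r$.
\end{definition}

Auxiliary variables and linear equations are not counted, and a linear inequality counts for one. Sizes add under intersection. The relaxations in \cite{dA03} are of this form, and their size is the sum of the orders of their moment and localizing matrices.

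\begin{definition}\label{def:solves}
A program for a set $S\subset\reals^{1+n+m}$ \emph{solves} (\ref{eq:problem}) if, for every $p\in\mathcal P$, the set $\{p_0:(p_0,p)\in S\}$ contains the set of feasible objective values of (\ref{eq:problem}) and has the same infimum and supremum.
\end{definition}

Nothing is required when $p\notin\mathcal P$. An exact arbitrage test for the payoffs $e_0,\ldots,e_{n+m}$ solves (\ref{eq:problem}), so our lower bound will also apply to such tests.

For $t\geq3$, the losses in our bounds are powers of
\[
\Delta(n,t)=\exp\left(u+\sqrt{u\log t}\right),\quad\mbox{where }u=\log(3n\log t).
\]
Logarithms are natural. We have $\Delta(n,t)\geq3n$, and $\Delta(n,t)=t^{o(1)}$ when $t\to\infty$ with $n=t^{o(1)}$. In the statements and proofs below, the constants hidden by $O(\cdot)$ are absolute.

We use programs only through the following standard fact (see \cite{FMP15} or \cite{GPT13}).

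\begin{lemma}\label{lem:factor}
Suppose that $S\neq\emptyset$ has a program of size $r$. There are positive semidefinite matrices $A_\psi$ and $B_p$ of order $r+1$ such that $\psi(p)=\Tr(A_\psi B_p)$ for every $p\in S$ and every affine function $\psi$ that is nonnegative on $S$.
\end{lemma}

\begin{proof}
Let $E$ be the range of a feasible matrix $\mathcal M(p,y)$ of largest rank. By convexity, all feasible matrices have their range in $E$. Add this condition to the linear equations and restrict the matrix inequality to $E$. The program is now strictly feasible. Strong duality then gives $Z\succeq0$ with $\psi(p)=\inf_S\psi+\Tr(Z\mathcal M(p,y))$ for all feasible $(p,y)$. Fix one $y$ for each $p$, and take $A_\psi=Z\oplus\inf_S\psi$ and $B_p=\mathcal M(p,y)\oplus1$.
\end{proof}

\subsection{Harmonic analysis on the discrete cube}

Expectations over a discrete cube are taken under the uniform measure. Let $J\geq3$ be odd. For $g:\{\pm1\}^J\to\reals$, let $\bar g(k)$ be the average of $g$ over the points with $k$ entries equal to $+1$. Let $\mathcal G(g)$ be the value at $J/2$ of the polynomial of degree at most $J$ that interpolates $\bar g(0),\ldots,\bar g(J)$. Grigoriev's knapsack theorem \cite{Gri01} (see also \cite[\S5.1]{LRS15}) states that
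\begin{equation}\label{eq:grigoriev}
\mathcal G(g^2)\geq0\quad\mbox{for every polynomial $g$ of degree less than $J/2$}.
\end{equation}
Since $J$ is odd, the function
\[
f(z)=\Big(\frac1J\sum_{i=1}^Jz_i\Big)^2-\frac1{J^2}
\]
takes values in $[0,1]$ on $\{\pm1\}^J$, although $\mathcal G(f)=-J^{-2}$.

By Lagrange's formula, $\mathcal G(g)=\Expect[D_0g]$ for a function $D_0$ which, at a point with $k$ entries equal to $+1$, satisfies
\[
|D_0|=\frac{2^J\prod_{a=0}^J|J/2-a|}{J!\,|J/2-k|}\leq\frac{J!!}{(J-1)!!}\leq J.
\]
(The maximum is of order $\sqrt J$, see \cite{GHR26}.) With $D=D_0/J$ and $\gamma=J^{-3}$, we obtain
\begin{equation}\label{eq:density}
|D|\leq1,\qquad\Expect[Df]=-\gamma,\qquad\Expect[Dg^2]\geq0\ \mbox{ if }\deg g<J/2.
\end{equation}

Now let $X$ and $I$ be nonempty finite sets. For each $x\in X$, let $\sigma(x)$ be a list of $J$ distinct elements of $I$. For $c\in\{\pm1\}^I$, write $c_{\sigma(x)}\in\{\pm1\}^J$ for the corresponding list of signs, and set
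\[
\Lambda(\ell)=\max_{\alpha\subset I,\ |\alpha|\leq\ell}\#\{x\in X:\ |\alpha\cap\sigma(x)|>J/2\}.
\]
The next result is a variant of the main theorem of \cite{LRS15}, and follows their plan of low-degree approximation and degree reduction. We give a full proof because we need an arbitrary family $\sigma$ and a bound that is linear in $r$. The square root lost in \cite[Th.~1.8]{LRS15} would halve our exponents.

\begin{proposition}\label{prop:lift}
Suppose that positive semidefinite matrices $A_c$ and $B_x$ of order $r$ satisfy
\[
|\Tr(A_cB_x)-f(c_{\sigma(x)})|\leq\gamma/2\quad\mbox{for all }c\in\{\pm1\}^I,\ x\in X.
\]
Then $|X|\leq2^{11}\gamma^{-2}\,r\,\Lambda(\ell)$, where $\ell=18J\gamma^{-1}\log(r+1)$.
\end{proposition}

\begin{proof}
We first normalize the matrices. Let $\bar B$ be the average of the $B_x$. Replace $B_x$ by $\bar B^{-1/2}B_x\bar B^{-1/2}$ and $A_c$ by $\bar B^{1/2}A_c\bar B^{1/2}$, with inverses taken on the range of $\bar B$. This preserves $\Tr(A_cB_x)$. The new average $\bar B$ is an orthogonal projection of rank at most $r$, and $\Tr A_c=\Tr(A_c\bar B)\leq2$. By Markov's inequality, the set
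\[
X'=\{x\in X:\ \Tr B_x\leq2r\}
\]
contains at least half of $X$. We also append a zero row and column to every matrix.

Define
\[
F(c)=\frac1{|X|}\sum_{x\in X'}D(c_{\sigma(x)})B_x.
\]
The eigenvalues of $F(c)$ lie in $[-1,1]$, and the smallest one, $\lambda(c)$, is nonpositive because of the zero row. Each $c_{\sigma(x)}$ is uniform on $\{\pm1\}^J$, so (\ref{eq:density}) gives
\[
2\Expect\lambda(c)\leq\Expect\Tr(A_cF(c))\leq\frac{|X'|}{|X|}\Big(-\gamma+\frac\gamma2\Big)\leq-\frac\gamma4.
\]
Thus $\Expect\lambda(c)\leq-2\delta$, where $\delta=\gamma/16$.

We next find a square of low degree that detects this negative eigenvalue. Let $G=\mathrm{Id}-F\succeq0$ and $k=\lceil\delta^{-1}\log(r+1)\rceil$, so that $kJ\leq\ell$. By Jensen's inequality,
\[
Z:=\Expect\Tr G^{2k}\geq(1+2\delta)^{2k}.
\]
Applying Jensen's inequality again, to a random eigenvalue of $G(c)$, we get
\[
\Expect\Tr G^{2k+1}\geq Z\Big(\frac Z{r+1}\Big)^{1/(2k)}\geq Z(1+2\delta)e^{-\delta/2}\geq Z(1+\delta).
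\]
The matrix polynomial $R=G^k/\sqrt Z$ therefore has degree at most $\ell$ in $c$ and satisfies
\begin{equation}\label{eq:negative}
\Expect\|R\|_F^2=1,\qquad
\frac1{|X|}\sum_{x\in X'}\Expect\left[D(c_{\sigma(x)})\|B_x^{1/2}R\|_F^2\right]=\Expect\Tr(FR^2)\leq-\delta.
\end{equation}

Finally, we reduce the degree. Expand $R=\sum_{|\alpha|\leq\ell}R_\alpha\prod_{i\in\alpha}c_i$, where $\sum_\alpha\|R_\alpha\|_F^2=1$. For each $x$, write $R=L_x+H_x$, where $H_x$ collects the terms with $|\alpha\cap\sigma(x)|>J/2$. When the signs outside $\sigma(x)$ are fixed, the entries of $B_x^{1/2}L_x$ have degree less than $J/2$. Hence, by (\ref{eq:density}),
\begin{equation}\label{eq:low}
\Expect\left[D(c_{\sigma(x)})\|B_x^{1/2}L_x\|_F^2\right]\geq0.
\end{equation}
For a matrix function $U$ of $c$, put $\|U\|_x^2=\Expect\|B_x^{1/2}U\|_F^2$. By orthogonality of the monomials, $\|L_x\|_x\leq\|R\|_x$. The Cauchy--Schwarz inequality then gives
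\[
\Expect\left|\,\|B_x^{1/2}R\|_F^2-\|B_x^{1/2}L_x\|_F^2\,\right|
\leq\|H_x\|_x\|R+L_x\|_x\leq2\|H_x\|_x\|R\|_x.
\]
Since $\bar B\preceq\mathrm{Id}$, we have $\sum_{x\in X'}\|R\|_x^2\leq|X|$. Since $B_x\preceq2r\,\mathrm{Id}$ on $X'$, we also have
\[
\sum_{x\in X'}\|H_x\|_x^2\leq2r\sum_\alpha\|R_\alpha\|_F^2\,\#\{x:|\alpha\cap\sigma(x)|>J/2\}\leq2r\Lambda(\ell).
\]
Together with (\ref{eq:negative}), (\ref{eq:low}) and $|D|\leq1$, these bounds yield
\[
\delta\leq\frac2{|X|}\sum_{x\in X'}\|H_x\|_x\|R\|_x\leq2\sqrt{\frac{2r\Lambda(\ell)}{|X|}},
\]
which is the claim.
\end{proof}

\subsection{Periodic payoffs}

We now take $X$ to be a box $X_q=\{0,\ldots,q-1\}^n$ of scenarios. We need $\Lambda$ to be small, and the functions $x\mapsto f(c_{\sigma(x)})$ to involve few frequencies. A product of a Reed--Solomon code and a Chinese remainder code (see \cite{GRS00}) achieves both. Using codewords as sets with small intersections is a classical device, see \cite{NW94}.

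\begin{proposition}\label{prop:periodic}
Let $n\geq1$ and $t\geq3$. There exist an integer $b$ with $3n\leq b\leq\Delta(n,t)^{O(1)}$, a set $\Xi\subset(0,1]^n$, and a finite family $\mathcal F$ of functions
\[
\phi(x)=a_0+\sum_{\xi\in\Xi}a_\xi\cos(2\pi\xi^Tx+\omega_\xi),\qquad\sum_{\xi\in\Xi}|a_\xi|\leq b,
\]
with the following properties.
\begin{enumerate}
\item[(i)] $|\Xi|\leq b$, and each $\xi\in\Xi$ is proportional to a vector in $\{1,\ldots,b\}^n$.
\item[(ii)] Each $\phi\in\mathcal F$ is nonnegative on $\ints^n$.
\item[(iii)] Let $1\leq q\leq t$ be an integer. If positive semidefinite matrices of order $r$ satisfy $|\Tr(A_\phi B_x)-\phi(x)|\leq1/b$ for all $\phi\in\mathcal F$ and $x\in X_q$, then $r\geq(q/b)^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\Delta=\Delta(n,t)$, $u=\log(3n\log t)$, and
\[
P=\left\lceil\sqrt{(\log t)/u}\,\right\rceil,\qquad J=(4P+1)(4n+1).
\]
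Then $t^{1/P}\leq\Delta$, $e^{uP}\leq\Delta$ and $J\le e^{O(u)}$. Let $\rho_0,\ldots,\rho_{4P}$ be the first $4P+1$ primes greater than $\max\{4n,t^{1/P}\}$, and let $M$ be the largest. The $k$-th prime is $O(k^2)$, so $M\leq\Delta^{O(1)}$.

For $a=0,\ldots,4n$, let $v_a=(1,a,\ldots,a^{n-1})$. Let $I$ be the set of triples $(j,a,s)$ with $0\leq j\leq4P$, $0\leq a\leq4n$ and $s\in\ints/\rho_j\ints$. For $x\in\ints^n$, define the list of $J$ triples
\[
\sigma(x)=\big((j,\,a,\,v_a^Tx\bmod\rho_j)\big)_{j,a}.
\]
For $c\in\{\pm1\}^I$, set $\phi_c(x)=f(c_{\sigma(x)})$, which is nonnegative on $\ints^n$.

By Parseval's identity and the Cauchy--Schwarz inequality, the Fourier coefficients of $s\mapsto c_{(j,a,s)}$ on $\ints/\rho_j\ints$ have $\ell_1$ norm at most $\sqrt M$. The function $\phi_c+J^{-2}$ is the square of an average of such functions, evaluated at $s=v_a^Tx$. It is therefore a combination of characters $e^{2\pi\mathrm i\xi^Tx}$, with coefficients of $\ell_1$ norm at most $M$ and frequencies
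\[
\xi\equiv\frac{k\,v_a}{\rho_j}+\frac{k'v_{a'}}{\rho_{j'}}\pmod{\ints^n},\qquad0\leq k<\rho_j,\quad0\leq k'<\rho_{j'}.
\]
Let $\Xi$ be the set of their representatives in $(0,1]^n$. Then $|\Xi|\leq(JM)^2$ and $\rho_j\rho_{j'}\xi\in\{1,\ldots,M^2\}^n$. Taking real parts puts $\phi_c$ in the stated form and extends it to $\reals^n$. The family $\mathcal F=\{\phi_c\}$ satisfies (i) and (ii) for any $b\geq(JM)^2$.

It remains to bound $\Lambda$ on $X_q$. Suppose that $|\alpha\cap\sigma(x)|>J/2$. Then at least $P$ indices $j$ each appear in at least $n$ triples of $\alpha\cap\sigma(x)$, for otherwise
\[
|\alpha\cap\sigma(x)|\leq P(4n+1)+n(4P+1)<J/2.
\]
Any $n$ of the vectors $v_a$ form an invertible Vandermonde matrix modulo $\rho_j$, because $\rho_j>4n$. So $nP$ elements of $\alpha$ determine $x$ modulo $P$ distinct primes. The product of these primes exceeds $t\geq q$, hence these elements determine $x\in X_q$. It follows that $\Lambda(\ell)\leq\ell^{nP}$.

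In (iii) we may assume $r\leq t^n$. Then $\ell=18J^4\log(r+1)\leq e^{O(u)}$, so $\ell^P\leq\Delta^{O(1)}$. If $b\geq2J^3$, Proposition~\ref{prop:lift} gives
\[
q^n\leq2^{11}J^6\,r\,\ell^{nP}\leq r\,\Delta^{O(n)}.
\]
All the claims thus hold with $b=\lceil\Delta^{C_0}\rceil$, for a large enough absolute constant $C_0$.
\end{proof}

\section{Size bounds and static hedging}

We now turn these periodic payoffs into portfolios of basket options.

\subsection{Exact price bounds}

The functions in $\mathcal F$ give nonnegative portfolios that are hard to certify. However, a program that only receives arbitrage-free quotes need not certify all nonnegative portfolios. We get around this by placing the strikes so that a few pricing problems, one per basket, together enforce every arbitrage inequality that involves a basket. This requires the basket payoffs to be independent on the set of scenarios. An integer vector is \emph{primitive} if its entries have no common factor.

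\begin{lemma}\label{lem:independent}
Let $2\leq n\leq b$ and $q\geq1$ be integers, and let $T=nbq$. Let $W$ be a set of at most $b$ primitive vectors in $\{1,\ldots,b\}^n$. There is an integer $N$, with $T\leq N\leq qb^{O(1)}$, such that no nontrivial linear combination of the functions
\[
|w^Tx-k|,\qquad w\in W,\quad k=0,\ldots,T,
\]
is of the form $\sum_ig_i(x_i)$ on $Y=\{-N,\ldots,N\}^n$.
\end{lemma}

\begin{proof}
Set $\kappa=(T+1)n^2b^2+T+2b$ and $N=(T+1)nb+\kappa nb^2+1$. Affine terms can be absorbed in the $g_i$, so we may replace straddles by calls. Suppose that
\begin{equation}\label{eq:relation}
\sum_{w\in W}\sum_{k=0}^T\lambda_{w,k}(w^Tx-k)_+=\sum_ig_i(x_i)\quad\mbox{on }Y.
\end{equation}
Assume that some basket $w$ has a nonzero coefficient, and let $k$ be smallest with $\lambda_{w,k}\neq0$.

Since $w$ is primitive, there is $a\in\ints^n$ with $w^Ta=1$. Reducing $a_2,\ldots,a_n$ modulo $w_1$ and adjusting $a_1$, we can assume $\|a\|_\infty\leq nb$. For $s_2,\ldots,s_n\in\{1,\ldots,b\}$, the vector
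\[
v=\Big(-\sum_{i\geq2}w_is_i,\ w_1s_2,\ \ldots,\ w_1s_n\Big)
\]
is orthogonal to $w$ and has $\|v\|_\infty\leq nb^2$. Any other $w'\in W$ is not parallel to $w$, so $w'^Tv$ is a nonzero linear form in $s$. It vanishes for at most a fraction $1/b$ of the choices of $s$. We can therefore choose $s$ so that $w'^Tv\neq0$ for all $w'\neq w$.

The point $x=(k+1)a+\kappa v$ satisfies $\|x\|_\infty<N$, $w^Tx=k+1$, and $|w'^Tx|\geq T+2b$ for all $w'\neq w$. Take the mixed second difference of (\ref{eq:relation}) over the four points obtained by subtracting $0$ or $1$ from each of $x_1$ and $x_2$. The right side gives zero. The calls on each $w'\neq w$ also give zero, since each of them agrees with an affine function on these points. The basket $w$ equals $k+1$ at $x$ and is at most $k$ at the other three points, so it contributes $\lambda_{w,k}$. Hence $\lambda_{w,k}=0$, a contradiction.
\end{proof}

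\begin{theorem}\label{th:exact}
There is an absolute constant $C$ such that the following holds for all $n\geq2$ and $m\geq3$.
\begin{enumerate}
\item[(i)] For $\Omega=[0,1]^n$ and any market with $m$ quoted straddles, a linear program of size at most $\binom{m+2n+1}{n}$ solves (\ref{eq:problem}).
\item[(ii)] For $\Omega=[0,1]^n$, and also for $\Omega=\reals^n_+$, there is a long-only market with at most $m$ quoted straddles in which every program that solves (\ref{eq:problem}) has size at least
\[
\left(\frac m{\Delta(n,m)^C}\right)^n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is the known reduction to atomic measures (see \cite{BB06}). The $m+1$ strike hyperplanes cut the cube into polytopes on which all payoffs are affine. The attainable vectors $(p_0,p)$ thus form the convex hull of the payoff vectors at the vertices of these polytopes. Each vertex is determined by $n$ hyperplanes, chosen among the strike hyperplanes and the $2n$ facets of the cube.

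For (ii), apply Proposition~\ref{prop:periodic} with $t=m$, and let $W$ be the set of positive primitive vectors proportional to elements of $\Xi$. Fix an integer $1\le q\leq m$, to be chosen at the end, and take $T$, $N$ and $Y$ from Lemma~\ref{lem:independent}. We work with the support $[-N,N]^n$ or $[-N,\infty)^n$. The change of variables $x_i\mapsto(x_i+N)/(2N)$, followed by a rescaling of each option, gives a long-only market on $\Omega$ and does not affect sizes.

\smallskip\noindent\emph{A hard polytope.}
For $x\in Y$, let $\Phi(x)=(\mu,\zeta)$ have the coordinates
\[
\mu_{i,k}=\mathbf 1_{\{x_i=k\}}\quad(1\leq i\leq n,\ |k|\leq N),\qquad
\zeta_{w,k}=|w^Tx-k|\quad(w\in W,\ 0\leq k\leq T).
\]
Let $\Pi$ be the convex hull of $\Phi(Y)$. It lies in the affine space $\mathcal A$ defined by $\sum_k\mu_{i,k}=1$ for all $i$, and its projection on the $\mu$ coordinates is the whole product of simplices. By Lemma~\ref{lem:independent}, an affine function that vanishes on $\Pi$ does not involve $\zeta$. Hence $\Pi$ is full-dimensional in $\mathcal A$.

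The convex hull of $\Phi(X_q)$ is obtained from $\Pi$ by imposing $\mu_{i,k}=0$ for $k\notin\{0,\ldots,q-1\}$. On $X_q$ we have $w^Tx\in\{0,\ldots,T\}$. By piecewise linear interpolation, any function of $w^Tx$ is there an affine function of $\Phi(x)$, and so is every $\phi\in\mathcal F$. These last affine functions are nonnegative on the convex hull of $\Phi(X_q)$. By Lemma~\ref{lem:factor} and Proposition~\ref{prop:periodic}, the size $r$ of any program for $\Pi$ satisfies
\begin{equation}\label{eq:hard}
r+1\geq(q/b)^n.
\end{equation}

\smallskip\noindent\emph{One market per basket.}
Write each facet inequality of $\Pi$ in $\mathcal A$ as
\[
\psi(\mu,\zeta)=\psi_0(\mu)+\sum_{w\in W}\lambda_w^T\zeta_w\geq0.
\]
There are finitely many facets. We can therefore choose $\theta_0,\ldots,\theta_T>0$ so that the vector $d=((-1)^k\theta_k)_k$ is orthogonal to none of the nonzero vectors $\lambda_w$ that occur. For $0\leq k<T$, set $K_k=k+\theta_k/(\theta_k+\theta_{k+1})$. On $Y$, the basket $w^Tx$ is an integer, so
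\begin{equation}\label{eq:between}
|w^Tx-K_k|=\frac{\theta_{k+1}\zeta_{w,k}+\theta_k\zeta_{w,k+1}}{\theta_k+\theta_{k+1}}.
\end{equation}
The common kernel of these $T$ linear forms in $\zeta_w$ is the line spanned by $d$.

The market attached to $w\in W$ has the target $|w^Tx|$. Besides the forwards, it quotes:
\begin{itemize}
\item each single asset, at all strikes in $\frac12\ints\cap[-N,N]$;
\item each basket $w'\in W\setminus\{w\}$, at the strikes $0,\ldots,T$;
\item the basket $w$, at the strikes $K_0,\ldots,K_{T-1}$.
\end{itemize}
A point $z=(\mu,\zeta)\in\mathcal A$ defines quotes $p(z)$ in this market, through $\mu$ for the single assets, $\zeta_{w'}$ for $w'\ne w$, and (\ref{eq:between}) for $w$. It also defines the target price $p_0(z)=\zeta_{w,0}$. Let $d_w$ be the vector equal to $d$ in the block $\zeta_w$ and zero elsewhere. The single-asset quotes determine $\mu$, so $p(z)=p(z')$ if and only if $z-z'\in\reals d_w$. Moreover $p_0$ is injective on each line with direction $d_w$.

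The distance from $x_i$ to $\{-N,\ldots,N\}$ is the payoff of a portfolio of cash and quoted instruments. Its price under $p(z)$ is zero when $z\in\Pi$, so every measure that matches these quotes is supported on $Y$. The feasible values of (\ref{eq:problem}) at $p(z)$ thus form the compact interval $p_0(\Pi\cap(z+\reals d_w))$.

Suppose that a program of size $r_w$ solves (\ref{eq:problem}) in this market. Let $S_w\subset\mathcal A$ be the preimage of its feasible set under the linear map $z\mapsto(p_0(z),p(z))$. Then $S_w$ is convex and has a program of size $r_w$. Definition~\ref{def:solves} gives
\begin{equation}\label{eq:lines}
\Pi\subset S_w,\qquad S_w\cap(\Pi+\reals d_w)=\Pi.
\end{equation}

\smallskip\noindent\emph{Combining the markets.}
We claim that $S_w$ satisfies every facet inequality $\psi\geq0$ with $\lambda_w\neq0$. Suppose instead that $\psi(z')<0$ for some $z'\in S_w$. Take $z$ in the relative interior of the facet, and let $z''=z+s(z'-z)$ for small $s>0$. Then $z''\in S_w$ and $\psi(z'')<0$. Since $\lambda_w^Td\neq0$, the line $z''+\reals d_w$ meets the hyperplane $\psi=0$ at a point that tends to $z$ as $s\to0$. For small $s$, this point belongs to the facet. Then (\ref{eq:lines}) gives $z''\in\Pi$, a contradiction.

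The facet inequalities with all $\lambda_w=0$ follow from $\mu\geq0$ on $\mathcal A$. Hence
\[
\Pi=\{(\mu,\zeta)\in\mathcal A:\ \mu\geq0\}\cap\bigcap_{w\in W}S_w.
\]
Taking each $r_w$ minimal (or infinite if no program exists), we deduce from (\ref{eq:hard}) that
\begin{equation}\label{eq:sum}
1+n(2N+1)+\sum_{w\in W}r_w\geq(q/b)^n.
\end{equation}

Each market quotes at most $n(4N+1)+b(T+1)\leq qb^{C_1}$ straddles, for an absolute constant $C_1\ge1$. We may assume $m\geq b^{2C_1+6}$, since otherwise the bound in (ii) is less than one for large $C$. Take $q=\lfloor m/b^{C_1}\rfloor$. As $n\geq2$, the right side of (\ref{eq:sum}) is at least
\[
V:=(m/b^{C_1+2})^n\geq b^2m\geq4m,
\]
while $1+n(2N+1)\leq2m$. So $r_w\geq V/(2b)\geq(m/b^{C_1+3})^n$ for some $w\in W$. Since $b\leq\Delta(n,m)^{O(1)}$, this proves (ii).
\end{proof}

Both bounds are $m^{(1+o(1))n}$ when $n=m^{o(1)}$. The theorem is also informative with polynomially many options: for each $\delta>0$ there is an integer $k$ such that, with $m=n^k$ and $n$ large, the lower bound exceeds $m^{(1-\delta)n}$.

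\subsection{Approximate arbitrage tests}

Here we take $\Omega=[0,1]^n$ and drop the target. Let $W$ be a nonempty finite set of long-only weight vectors. The \emph{regular market} $(W,Q)$ quotes each $w\in W$ at the strikes $1/Q,2/Q,\ldots,1$, so that $m=|W|Q$. The mean price error between two sets of quotes is
\[
\mathrm{err}(p,p')=\frac1n\sum_{i=1}^n|p_i-p'_i|+\frac1m\sum_{j=1}^m|p_{n+j}-p'_{n+j}|.
\]
A program for a set $S$ is \emph{$\epsilon$-accurate} if each point of $S$ is within error $\epsilon$ of a point of $\mathcal P$, and conversely. This covers both inner and outer approximations of $\mathcal P$.

\begin{theorem}\label{th:approx}
There is an absolute constant $C$ such that the following holds for all $n\geq1$ and $0<\epsilon\leq1/9$, with $t=\epsilon^{-1/2}$.
\begin{enumerate}
\item[(i)] Every regular market with $Q\geq t$ has an $\epsilon$-accurate linear program of size at most $(3t)^n$.
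\item[(ii)] There is a set $W$ of at most $\Delta(n,t)^C$ long-only baskets such that, for every $Q\geq t$, every $\epsilon$-accurate program for the market $(W,Q)$ has size at least $(t/\Delta(n,t)^C)^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $S\subset\mathcal P$ be the set of prices under measures on the grid of mesh $\delta=1/\lceil2t\rceil$. This grid has at most $(3t)^n$ points. Round $x\in\Omega$ to a random grid point $x'$ with $\Expect x'=x$ and $\|x'-x\|_\infty\leq\delta$. The forwards are unchanged. The expected payoff of a straddle is unchanged if $|w^Tx-K|\geq\delta$, and moves by at most $\delta$ otherwise. The latter case concerns at most $2\delta Q+1$ strikes per basket, so the mean error is at most $2\delta^2+\delta/Q\leq\epsilon$. Averaging over $x$ proves (i).

For (ii), apply Proposition~\ref{prop:periodic}. Let $W$ consist of the $n$ coordinate vectors and the vectors $\xi/\|\xi\|_1$ for $\xi\in\Xi$, so that $n\leq|W|\leq2b$. Put $\tau=1/(3b)$ and $\beta=\pi^2b^2n/(4\tau)$. If $y'$ is an integer point nearest to $y\in\reals^n$, then every $\phi\in\mathcal F$ satisfies
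\[
|\phi(y)-\phi(y')|\leq2\pi b\|y-y'\|_1\leq\pi b\sum_i|\sin\pi y_i|\leq\tau+\beta\sum_i\sin^2\pi y_i.
\]
For an integer $1\le q\leq t$, the function
\[
g(x)=\phi(qx)+\tau+\beta\sum_i\sin^2(\pi qx_i)
\]
is therefore nonnegative on $\reals^n$, and $g(y/q)=\phi(y)+\tau$ for $y\in X_q$. It can be written
\[
g(x)=\sum_{w\in W}h_w(w^Tx),\quad\mbox{with}\quad\sum_{w\in W}\left(\|h_w'\|_\infty+\|h_w''\|_\infty\right)\leq\Gamma,
\]
where $\Gamma=q^2b^{O(1)}$ does not depend on $\phi$.

We replicate each $h_w$ with options, as in \cite{BL78}, by interpolating it linearly at $0,1/Q,\ldots,1$. This gives a portfolio whose payoff is within $\Gamma/Q^2\leq\Gamma\epsilon$ of $g$ on $\Omega$. The position in each straddle is half a jump in slope, hence at most $\Gamma/Q$ in absolute value. The linear part for the basket $w$ is the mean of the first and last slopes, so each forward position is at most $\Gamma$ in absolute value. The price $\psi(p)$ of this portfolio thus satisfies
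\[
|\psi(p)-\psi(p')|\leq|W|\,\Gamma\,\mathrm{err}(p,p').
\]

Take $q=\lfloor t/b^{C_2}\rfloor$, with an absolute constant $C_2$ large enough that $2|W|\Gamma\epsilon\leq\tau$. If $q=0$, the bound in (ii) is trivial. Otherwise, let $S$ have an $\epsilon$-accurate program of size $r$. We have $\psi\geq-\Gamma\epsilon$ on $\mathcal P$, so $\psi+\tau\geq0$ on $S$. For each $y\in X_q$, choose $p^y\in S$ within error $\epsilon$ of the payoff vector at $y/q$. Then $|\psi(p^y)-g(y/q)|\leq\tau$, and so
\[
|(\psi+\tau)(p^y)-\phi(y)|\leq3\tau=1/b.
\]
The points $p^y$ do not depend on $\phi$. Lemma~\ref{lem:factor} and Proposition~\ref{prop:periodic} now give $r+1\geq(q/b)^n$, which proves (ii).
\end{proof}

With $n=t^{o(1)}$ and $Q=\lceil t\rceil$, the market in (ii) has only $t^{1+o(1)}$ options, so for $n\ge2$ the bound is far larger than the number of quotes. The matching of the two exponents is specific to the mean error. If accuracy is measured by the largest price error and $n$ is fixed, the lower bound $\epsilon^{-n/2+o(1)}$ still holds, while the grid argument only gives an upper bound of order $\epsilon^{-n}$. We do not determine the exponent in that case.

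\subsection{Hedges certified by sums of squares}

The dual programs of \cite{dA03} certify a hedge by writing its surplus as a weighted sum of squares. Theorem~\ref{th:exact} limits every scheme of this kind. Fix any nonnegative functions $g_1,\ldots,g_k$ on $\Omega$, with $k\ge1$, and any nonzero finite-dimensional spaces $U_1,\ldots,U_k$ of real functions on $\Omega$. Call a function \emph{certified} if it equals $\sum_jg_js_j$, where each $s_j$ is a sum of squares of elements of $U_j$. A portfolio $h$ of cash and quoted instruments is a certified subhedge if $e_0-h$ is certified, and a certified superhedge if $h-e_0$ is certified.

\begin{corollary}
Consider the market of Theorem~\ref{th:exact}(ii). Suppose that, for all arbitrage-free quotes, the prices of certified subhedges and superhedges come arbitrarily close to the lower and upper optimal values of (\ref{eq:problem}), respectively. Then
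\[
\sum_{j=1}^k\dim U_j\geq\left(\frac m{\Delta(n,m)^C}\right)^n.
\]
\end{corollary}

\begin{proof}
Consider the linear forms $L$ on the span of $1$, the payoffs $e_i$ and the products $g_juu'$ with $u,u'\in U_j$. Impose $L(1)=1$ and $L(g_ju^2)\geq0$ for all $j$ and $u\in U_j$. The set $S$ of resulting vectors $(L(e_0),\ldots,L(e_{n+m}))$ has a program of size $\sum_j\dim U_j$.

Point evaluations are admissible, so $S$ contains the convex hull of the payoff vectors. It therefore contains their expectation under any measure with finite mean. Each certified hedge gives an inequality that is valid on $S$. The hypothesis then shows that this program solves (\ref{eq:problem}), and Theorem~\ref{th:exact} applies.
\end{proof}

\end{document}
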